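\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newcommand{\uv}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\xv}{\mathbf{x}}
\newcommand{\yv}{\mathbf{y}}
\newcommand{\yvh}{\hat{\mathbf{y}}}
\newcommand{\Yh}{\hat{Y}}
\newcommand{\yh}{\hat{y}}
\newcommand{\E}{\mathsf{E}}
\newcommand{\e}{\epsilon}

\begin{document}

\title{A Short Proof of the Superposition Noisy Network Coding Theorem for the Relay Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof that the superposition noisy network
coding rate of Ramalingam and Wang is achievable on every discrete memoryless
single relay channel (all alphabets finite). The message is not split, one
auxiliary variable is dropped, and the relay and the destination each follow a
single sampling rule. The error analysis is one application of Jensen's
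inequality followed by the law of large numbers. It uses no typical sets, no
covering, packing or Markov lemma, and no Fourier--Motzkin elimination. A small
change allows dependent inputs and recovers the combined decode-forward and
compress-forward rate of Cover and El~Gamal.
\end{abstract}

\section{Introduction}

In a relay channel, a source communicates with a destination with the help of a
third node, whose input may depend on what it has heard so far. Cover and
El~Gamal \cite{coga} showed that this node can usefully decode the message,
compress its observation, or do some of each. Lim et al.\ \cite{lkec} recast
compress-forward as noisy network coding, in which one long message is sent in
every block and the compression indices need not be recovered.

Ramalingam and Wang \cite{rawa} superimposed noisy network coding on partial
decode-forward. Their main result \cite[Theorem~1]{rawa} is an achievable rate
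for the single relay channel. They also sketch extensions to multicast networks,
which are not treated here. Their proof splits the message in two. The relay
decodes the first part and then compresses. The destination recovers the first
part with a sliding window and the second by joint decoding. For the analysis of
this last step they refer to \cite{lkec}, which uses the covering, conditional
typicality and joint typicality lemmas and a sum over all patterns of right and
wrong compression indices.

Zhong and Vu \cite{zhvu} allow dependent inputs, with the same two decoders and
the same appeal to \cite{lkec}. Lee and Chung \cite{lech} derive a network bound
from their unified coding theorem and Fourier--Motzkin elimination. For
compression alone, Kramer and Hou \cite{krho} decode block by block, at the cost
of an extra constraint that must then be argued away. Liu and Li \cite{lili}
give short one-shot proofs for relays in acyclic networks, a model that leaves
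out the strictly causal relay.

In this paper, we prove the theorem of \cite{rawa} by a single computation.
There is one message and one decoder. The relay decodes and compresses in one
random draw. We bound the probability of success directly, under a law in which
the variables of the true transmission are exactly i.i.d., so we never condition
on the outcome of a codebook search. The relay codewords lie on a tree, so a
false hypothesis is classified only by the block in which it leaves the true
path. The rate constraints then appear as three averages of one decoding metric.

The ingredients have earlier sources. Sampling in proportion to a likelihood,
analyzed by symmetry and Jensen's inequality, is the technique of Yassaee, Aref
and Gohari \cite{yag}, who applied it to single-hop problems; see also the
likelihood encoder \cite{scp}. The long message and the absence of binning come
from \cite{lkec}. Letting the relay decode short hashes of a long message was
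suggested in \cite[Sec.~IV]{krho}, and a related device is used in \cite{lech}.
A joint search for both relay indices appears in \cite{zhvu}. Sorting paths by
their point of divergence is classical for tree codes \cite[Sec.~6.9]{gall} and
is akin to the distinguishability argument of \cite{adt}. Our contribution is
the proof obtained by fitting these together; no new rate is claimed.

Section~II proves the theorem. Section~III adapts the proof to dependent inputs,
and Section~IV concludes.

\section{Superposition Noisy Network Coding for the Single Relay Channel}

Let $p(y_2,y_3|x_1,x_2)$ be a discrete memoryless relay channel with source~1,
relay~2 and destination~3. Each relay input is a function of earlier relay
outputs. A rate is achievable if there are codes of at least that rate with
arbitrarily small average probability of error, and the capacity is the supremum
of achievable rates. All alphabets are finite and logarithms are to base~2. Bold
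letters denote sequences of length $n$, and $p$ with bold arguments denotes the
$n$-fold product of the corresponding single-letter pmf.

\medskip
\begin{theorem}[{\cite[Theorem~1]{rawa}}]\label{th1}
Fix a joint pmf of the form
\begin{multline*}
p(u_1)p(v_2)p(x_1|u_1)p(x_2|v_2)\\
\cdot p(y_2,y_3|x_1,x_2)p(\yh_2|x_2,y_2,u_1)
\end{multline*}
and put $\Delta=I(\Yh_2;Y_2|U_1,X_1,X_2,Y_3)$. The rate $R'+R''$ is achievable
whenever
\begin{align*}
R'&<\min\{I(U_1;Y_2|X_2),\ I(U_1,V_2;Y_3)\},\\
R''&<\min\{I(X_1;\Yh_2,Y_3|X_2,U_1),\\
&\qquad\qquad I(X_1,X_2;Y_3|U_1,V_2)-\Delta\}.
\end{align*}
Hence the capacity is at least the supremum of $R'+R''$ over all such choices.
\end{theorem}

\begin{IEEEproof}
Put $A=I(U_1;Y_2|X_2)$, $B=I(\Yh_2;Y_2|U_1,X_2)$ and
\begin{equation}\label{eq:I}
\begin{aligned}
I_1&=A+I(X_1;\Yh_2,Y_3|U_1,X_2),\\
I_2&=A+I(X_1,X_2;Y_3|U_1)-\Delta,\\
I_3&=I(X_1,X_2;Y_3)-\Delta.
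\end{aligned}
\end{equation}
Since $(U_1,V_2)\to(X_1,X_2)\to Y_3$ is a Markov chain,
\begin{align*}
I(X_1,X_2;Y_3|U_1,V_2)&=I(X_1,X_2;Y_3)-I(U_1,V_2;Y_3)\\
&\le I(X_1,X_2;Y_3|U_1).
\end{align*}
So $R'+R''<\min_i I_i$, and it suffices to achieve every positive
$R<\min_i I_i$. The variable $V_2$ plays no further role.

Let $4\e=\min_i I_i-R$. We use $b$ blocks of length $n$, where $b$ is a constant
chosen below, and set
\[
M=\lceil 2^{nbR}\rceil,\quad K=\lceil 2^{n(A-\e)}\rceil,\quad
L=\lceil 2^{n(B+\e)}\rceil.
\]
A \emph{path} is a sequence $w^j=(w_1,\dots,w_j)$ of pairs
$w_i=(k_i,l_i)\in[1:K]\times[1:L]$. The path $w^0$ is empty.

\medskip\noindent\emph{Codebook generation:}
For each $j\in[1:b]$ make the following draws, each with fresh randomness.
\begin{enumerate}
\item For each $k\in[1:K]$, draw $\uv_j(k)\sim p(\uv)$, the $n$-fold law of
$U_1$.
\item For each $m\in[1:M]$, draw a uniform \emph{label} $k_j(m)\in[1:K]$ and
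then $\xv_{1j}(m)\sim p(\xv_1|\uv_j(k_j(m)))$.
\item For each path $w^{j-1}$, draw $\xv_2(w^{j-1})\sim p(\xv_2)$. For each
extension by $w_j=(k,l)$, draw $\yvh(w^j)\sim p(\yvh|\uv_j(k),\xv_2(w^{j-1}))$.
\end{enumerate}
The \emph{paths of $m$} are the $L^b$ paths $w^b$ with $k_j=k_j(m)$ for all $j$.

\medskip\noindent\emph{Encoding:}
In block $j$ the source sends $\xv_{1j}(m)$ and the relay sends
$\xv_2(w^{j-1})$. On receiving $\yv_{2j}$, the relay draws $w_j=(k,l)$ with
probability proportional to
\begin{equation}\label{eq:weight}
p\bigl(\yv_{2j}\,\big|\,\uv_j(k),\xv_2(w^{j-1}),\yvh(w^j)\bigr).
\end{equation}

\medskip\noindent\emph{Decoding:}
Define the metric
\[
q(\uv,\xv_1,\xv_2,\yvh,\yv_3)=
\frac{p(\yvh,\yv_3|\uv,\xv_1,\xv_2)}{p(\yvh|\uv,\xv_2)}.
\]
After block $b$, the destination outputs $m$ with probability proportional to
\[
Q(m)=\sum_{w^b}\prod_{j=1}^b
q\bigl(\uv_j(k_j),\xv_{1j}(m),\xv_2(w^{j-1}),\yvh(w^j),\yv_{3j}\bigr),
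\]
where the sum is over the paths of $m$. At either node, the draw is uniform if
all weights vanish. Because $p(\xv_1|\uv)=p(\xv_1|\uv,\xv_2)$, the metric
satisfies
\begin{equation}\label{eq:avg}
\sum_{\xv_1}p(\xv_1|\uv)\,q(\uv,\xv_1,\xv_2,\yvh,\yv_3)
=p(\yv_3|\uv,\xv_2,\yvh).
\end{equation}

\medskip\noindent\emph{Analysis of the probability of error:}
Let $P_c$ be the probability of correct decoding, averaged over the code.

\smallskip\emph{Step 1: Change of measure.}
The scheme is symmetric under permuting the messages, and under permuting the
values of $k$ or of $l$ in any block. We may therefore assume that message~1 is
sent and that all its labels equal~1. Call $((1,1),\dots,(1,1))$ the
\emph{reference path}. The $L^b$ paths of message~1 are interchangeable, so
\begin{multline}\label{eq:sym}
P_c\ge L^b\,\mathsf{P}\{\text{the relay follows the reference path}\\
\text{and the destination outputs }1\}.
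\end{multline}

Let $T_j=(\uv_j,\xv_{1j},\xv_{2j},\yvh_j,\yv_{2j},\yv_{3j})$ list the block-$j$
codewords of message~1 and of the reference path, together with the channel
outputs. Put $T=(T_1,\dots,T_b)$. Let $\Lambda_j$ be the sum of the $KL$ weights
\eqref{eq:weight} when $w^{j-1}$ lies on the reference path, and define
\[
G_0=\frac{\sum_m Q(m)}{Q(1)},\qquad
G_j=\frac{\Lambda_j}{L\,p(\yv_{2j}|\uv_j,\xv_{2j})}\quad(j\ge1).
\]

Write the right side of \eqref{eq:sym} as a sum over $T$ and the rest of the
code, and keep the terms with all $p(T_j)>0$. In these terms every $G_j$ is
positive and finite. The destination contributes the factor $1/G_0$. In block
$j$, the reference codewords, the channel, the relay's draw and one factor $L$
contribute (omitting $j$ on sequences)
\begin{multline*}
p(\uv,\xv_1,\xv_2)\,p(\yvh|\uv,\xv_2)\,p(\yv_2,\yv_3|\xv_1,\xv_2)\\
\cdot\frac{L\,p(\yv_2|\uv,\xv_2,\yvh)}{\Lambda_j}=\frac{p(T_j)}{G_j}.
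\end{multline*}
The equality is Bayes' rule for $\yvh$ and $\yv_2$ given $(\uv,\xv_2)$. Hence
$P_c\ge\E[1/(G_0G_1\cdots G_b)]$, where from now on $\E$ refers to the following
law: \emph{$T_1,\dots,T_b$ are i.i.d.\ with pmf $p$, and given $T$ the rest of
the code is drawn by rules 1)--3).}

The function $1/(g_0\cdots g_b)=\exp(-\sum_j\ln g_j)$ is convex for positive
arguments. Jensen's inequality, conditionally on $T$, gives
\begin{equation}\label{eq:jensen}
P_c\ge\E\prod_{j=0}^b\frac{1}{\E[G_j|T]}.
\end{equation}

\smallskip\emph{Step 2: The relay.}
Fix $j\ge1$ and again omit it on sequences. Given $T$, the pair $(1,1)$ has
weight $p(\yv_2|\uv,\xv_2,\yvh)$. The $L-1$ other pairs with $k=1$ have mean
weight $p(\yv_2|\uv,\xv_2)$. The $(K-1)L$ pairs with $k\ne1$ have mean weight
$p(\yv_2|\xv_2)$, because $U_1$ and $X_2$ are independent. Thus
\begin{equation}\label{eq:relay}
\E[G_j|T]\le1+\frac{p(\yv_2|\uv,\xv_2,\yvh)}{L\,p(\yv_2|\uv,\xv_2)}
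+\frac{(K-1)\,p(\yv_2|\xv_2)}{p(\yv_2|\uv,\xv_2)}.
\end{equation}

\smallskip\emph{Step 3: The destination.}
Fix $m\ne1$, and condition on $T$, the labels and all the codewords $\uv_j(k)$.
Take a path of $m$. Let $t$ be the first block in which it differs from the
reference path, with $t=b$ if there is none. Average its term in $Q(m)$ over the
codewords $\xv_{1j}(m)$, using \eqref{eq:avg}.
\begin{itemize}
\item For $j<t$, the $j$th factor becomes $p(\yv_{3j}|\uv_j,\xv_{2j},\yvh_j)$.
\item For $j=t$, it becomes a probability, which we bound by~1.
\item For $j>t$, the codewords $\xv_2(w^{j-1})$ and $\yvh(w^j)$ are off the
reference path, and these pairs are independent across $j$. Averaging over them
as well turns the factor into $p(\yv_{3j}|\uv_j(k_j(m)))$.
\end{itemize}
At most $L^{b-t+1}$ paths of $m$ have a given $t$, and none does unless
$k_j(m)=1$ for all $j<t$. Now average over the labels and the codewords
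$\uv_j(k)$, $k\ne1$, which are independent across blocks. Each label of $m$
equals~1 with probability $1/K$, so
\begin{multline*}
\E[Q(m)|T]\le\sum_{t=1}^b L\,
\prod_{j<t}\frac{p(\yv_{3j}|\uv_j,\xv_{2j},\yvh_j)}{K}\\
\cdot\prod_{j>t}L\Bigl(\frac{p(\yv_{3j}|\uv_j)}{K}+p(\yv_{3j})\Bigr).
\end{multline*}

Let $q_j>0$ be the value of $q$ on $T_j$. Then $Q(1)\ge q_1\cdots q_b$, and
there are at most $2^{nbR}$ messages $m\ne1$. Therefore
\begin{equation}\label{eq:dest}
\E[G_0|T]\le1+\sum_{t=1}^b
\alpha_1\cdots\alpha_{t-1}\,\gamma_t\,\beta_{t+1}\cdots\beta_b,
\end{equation}
where
\begin{gather*}
\alpha_j=\frac{2^{nR}\,p(\yv_{3j}|\uv_j,\xv_{2j},\yvh_j)}{Kq_j},\qquad
\gamma_j=\frac{2^{nR}L}{q_j},\\
\beta_j=\frac{\gamma_j\,p(\yv_{3j}|\uv_j)}{K}+\gamma_j\,p(\yv_{3j}).
\end{gather*}

\smallskip\emph{Step 4: The law of large numbers.}
Say that $Z$ has \emph{exponent at most $a$} if, for every $\delta>0$, we have
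$Z\le2^{n(a+\delta)}$ with probability tending to~1 as $n\to\infty$. For each
pmf above, evaluated on $T_j$, the quantity $-\frac1n\log p$ converges in
probability to the corresponding entropy. Since $K-1\le2^{n(A-\e)}\le K$, both
fractions in \eqref{eq:relay} have exponent at most $-\e$.

Similarly, $-\frac1n\log q_j$ converges to
\begin{align*}
&H(\Yh_2,Y_3|U_1,X_1,X_2)-H(\Yh_2|U_1,X_2)\\
&\qquad=H(Y_3|U_1,X_2,\Yh_2)-I(X_1;\Yh_2,Y_3|U_1,X_2)\\
&\qquad=H(Y_3|X_1,X_2)+\Delta-B.
\end{align*}
Both equalities follow from the chain rule. The second also uses the Markov
chains $U_1\to(X_1,X_2)\to Y_3$ and $\Yh_2\to(U_1,X_2,Y_2)\to(X_1,Y_3)$. By the
first, $\alpha_j$ has exponent at most $R-I_1+\e$. By the second, $\gamma_j$ has
exponent at most
\[
c=R+\e+H(Y_3|X_1,X_2)+\Delta,
\]
and the two terms of $\beta_j$ have exponents at most $R-I_2+2\e$ and
$R-I_3+\e$. As $R-I_i\le-4\e$, with probability tending to~1,
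\begin{equation}\label{eq:abc}
\alpha_j,\beta_j\le2^{-n\e},\quad\gamma_j\le2^{n(c+\e)}
\quad\text{for all }j\in[1:b].
\end{equation}
The sum in \eqref{eq:dest} is then at most $b\,2^{n(c-(b-2)\e)}$. The constant
$c$ does not depend on $b$, so we may fix $b>2+c/\e$.

The right sides of \eqref{eq:relay} and \eqref{eq:dest} now tend to~1 in
probability, and \eqref{eq:jensen} gives $P_c\to1$. Some realization of the code
and of the random numbers used at the relay and the destination does at least as
well as the average. Fixing it gives a deterministic code of rate at least $R$.
\end{IEEEproof}

\section{Superposition Noisy Network Coding with Dependent Inputs}

Theorem~\ref{th1} keeps $X_1$ and $X_2$ independent, whereas the bounds in
\cite{coga,zhvu,lech} let the source and the relay cooperate. The proof above
does not owe its brevity to this restriction. To allow cooperation, we place the
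codewords $\uv$ on a tree as well.

\medskip
\begin{theorem}\label{th2}
For a discrete memoryless relay channel, fix a joint pmf on finite alphabets of
the form
\begin{multline*}
p(v_2)p(u_1,x_1|v_2)p(x_2|v_2)\\
\cdot p(y_2,y_3|x_1,x_2)p(\yh_2|x_2,y_2,u_1,v_2).
\end{multline*}
Put $A=I(U_1;Y_2|V_2,X_2)$ and $\Delta=I(\Yh_2;Y_2|U_1,V_2,X_1,X_2,Y_3)$. A rate
$R$ is achievable if
\begin{align*}
R&<A+I(X_1;\Yh_2,Y_3|U_1,V_2,X_2),\\
R&<A+I(X_1,X_2;Y_3|U_1,V_2)-\Delta,\\
R&<I(X_1,X_2;Y_3)-\Delta.
\end{align*}
\end{theorem}

\begin{IEEEproof}
Rename $(U_1,V_2)$ as $U_1$. The three bounds are then those in \eqref{eq:I},
with the new $A$. Moreover $p(x_1|u_1,x_2)=p(x_1|u_1)$, $p(x_2|u_1)=p(x_2|v_2)$
and $p(u_1|v_2,x_2)=p(u_1|v_2)$.

For each label sequence $k^{j-1}$, draw $\vv(k^{j-1})\sim p(\vv)$. Replace
$\uv_j(k_j)$ everywhere by $\uv(k^j)\sim p(\uv|\vv(k^{j-1}))$, where $k^j$ lists
the first $j$ labels of the message or path concerned. Draw $\xv_2(w^{j-1})$
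from $p(\xv_2|\vv(k^{j-1}))$. The rest of the scheme, identity \eqref{eq:avg}
and Step~1 are unchanged. In Step~2, $p(\yv_2|\xv_2)$ becomes
$p(\yv_2|\vv,\xv_2)$, which matches the new $A$.

In Step~3, let $s\ge t$ be the first block with $k_s(m)\ne1$, with $s=b$ if
there is none. After applying \eqref{eq:avg}, bound the factors of blocks $t$
and $s$ by~1. For $t<j<s$ the path uses the reference codeword $\uv_j$, and the
factor averages to $p(\yv_{3j}|\uv_j)$. For $j>s$ all its codewords are
independent of $T$ and of those in other blocks, and the factor averages to
$p(\yv_{3j})$. A given $s$ has probability at most $K^{-(s-1)}$. Hence
\[
\E[G_0|T]\le1+\sum_{t\le s}\ \prod_{j<t}\alpha_j
\prod_{j\in\{t,s\}}\gamma_j\prod_{j>t,\,j\ne s}\beta_j .
\]
The estimates of Step~4 hold as before. Under \eqref{eq:abc} the last sum is at
most $b^2\,2^{n(2c-(b-4)\e)}$, so any $b>4+2c/\e$ gives $P_c\to1$.
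\end{IEEEproof}

\medskip
Theorem~\ref{th2} contains the rate of \cite[Theorem~7]{coga}, in the form
recalled in \cite[Sec.~II]{rawa}. There the pmf is such that $V_2$ is
independent of $(X_1,Y_2,Y_3,\Yh_2)$ given $(U_1,X_2)$. The rate is the smaller
of our first and third bounds, subject to
\[
I(X_2;Y_3|V_2)\ge I(\Yh_2;Y_2|U_1,X_2,Y_3).
\]
For such a pmf, the chain rule shows that our second bound minus our first is
\[
I(X_2;Y_3|U_1,V_2)-I(\Yh_2;Y_2|U_1,X_2,Y_3).
\]
Since $U_1$ and $X_2$ are independent given $V_2$, the first term is at least
$I(X_2;Y_3|V_2)$. The constraint thus makes our second bound redundant.

\section{Conclusions}

For the discrete memoryless single relay channel, the superposition noisy
network coding rate follows from inequality \eqref{eq:jensen} and two
conditional means. The mean at the relay accounts for both decoding and
compression. The mean at the destination yields the three bounds in
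\eqref{eq:I}: in a given block, a false hypothesis shares with the true one the
whole relay path so far, only the current label, or neither. With one more
divergence time, the same computation covers dependent inputs.

\end{document}
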